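# Verifying Balanced Bidding in Repeated Keyword Auctions Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Search engines sell advertising slots through the generalized second price auction, and balanced bidding is the standard example of a simple strategy for playing it repeatedly. When all advertisers update simultaneously, this strategy reaches the VCG outcome in some auctions and cycles in others. We prove that telling the two cases apart is PSPACE-complete when the number $m$ of slots is part of the input. This holds from zero initial bids, with all numbers written in unary, and for both exact and rounded bids. We first show that the bids can simulate a space-bounded computation and settle exactly when it accepts. In particular, convergence can take $2^{\Omega(m)}$ rounds. We then turn to revenue. For every fixed $\xi>0$, it is PSPACE-hard to tell whether the long-run revenue is within a factor $1\pm\xi$ of the VCG revenue or at least $(1/2-\xi)m$ times that revenue.

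## 1 Introduction

Logics for strategic reasoning usually allow arbitrary functions from histories to actions. Natural strategies [10] replace these by short lists of guarded actions, which a person can read and a simple program can run. One motivation is that systems of simple agents should be easier to verify.

Belardinelli et al. [2] apply this idea to the repeated generalized second price (GSP) auction. Their central example is the *balanced bidding* strategy (BB) of Cary et al. [3], whose rest point gives the outcome of the Vickrey–Clarke–Groves (VCG) mechanism. The property they wish to verify is that the auction eventually stays at this outcome. They prove that model checking their logic, NatSL[$\mathcal F$], is PSPACE-complete. However, the lower bound is inherited from temporal logic and relies on formulas of growing size. It leaves open whether their motivating question, with one formula and one strategy, is difficult.

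Under simultaneous updates, BB always converges with at most two slots, and may cycle with three or more [3]. One might therefore hope for a criterion on valuations and click-through rates that separates the two behaviours, or at least for an estimate of revenue when the bids cycle. We show that neither can be computed efficiently unless P = PSPACE.

**Contribution.** We consider simultaneous BB, as defined in [3], started from zero bids in a single GSP auction with $m$ slots. The input consists of the valuations, the click-through rates and, for rounded bids, the increment. All are written in unary. We prove the following.

1. Deciding convergence to the VCG outcome is PSPACE-complete (Theorem 1).
2. Convergence can take $2^{\Omega(m)}$ rounds. The bound also applies to strategies that follow BB until an outcome repeats (Corollary 1).
3. Long-run revenue can be $(1/2-o(1))m$ times the VCG revenue, and it is PSPACE-hard to distinguish this from revenue close to that of VCG (Theorem 2).

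The lower bounds do not depend on tie-breaking or on the direction of rounding.

### 1.1 Related work

Edelman et al. [5] and Varian [14] analyse the equilibria of GSP. Cary et al. [3, 4] also prove convergence for a restricted variant of BB, and almost sure convergence when one random agent updates at a time. Nisan et al. [12] study convergence and incentives for best-response bidding. Our Proposition 6 makes BB imitate the generalized English auction of [5], and the oscillation in Section 7 is in the spirit of the cycles of [3].

Questions about best-response dynamics are known to be PSPACE-hard for several classes of succinct games [6, 7, 11]. In a keyword auction a reduction has little freedom: each agent is described by one number, and all agents rank the slots in the same way. Closest in spirit is work on autobidding, where continuous-time dynamics simulate Boolean circuits [13] and chaotic systems [1]. Those constructions use many items, item-dependent valuations and return-on-spend constraints. Hansen et al. [9] study the complexity of autobidding equilibria in GSP. In our setting the equilibrium has a closed form, and the difficulty lies entirely in the dynamics. We know of no earlier hardness result for BB.

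**Outline.** Sec. 2 gives definitions. Sec. 3 introduces an additive form of the auction. Sec. 4 simulates a machine in it, and Sec. 5 links acceptance to convergence. Sec. 6 settles the complexity of verification, Sec. 7 treats revenue, and Sec. 8 concludes.

## 2 Preliminaries

### 2.1 Repeated Keyword Auctions

An auction has slots with click-through rates $1\ge\theta_1>\dots>\theta_m>0$, and agents with distinct positive valuations $v_i$. In each round, the agent with the $s$-th highest bid receives slot $s$. Her price per click $p_s$ is the next bid, or $0$ if there is none. The *outcome* consists of the allocation and the prices, and the *revenue* is $\sum_s\theta_sp_s$.

The *VCG outcome* allocates the slots in order of valuation, at prices given by
$$\theta_sp^*_s=\theta_{s+1}p^*_{s+1}+(\theta_s-\theta_{s+1})\,v_{(s+1)}. \tag{1}$$
Here $v_{(s)}$ is the $s$-th highest valuation ($0$ if there is none), and $\theta_{m+1}=0$.

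**Definition 1 (Balanced bidding [3]).** Let $p_{i,s}$ be the $s$-th highest bid of the agents other than $i$ in the previous round, or $0$ if there is none. Agent $i$ *targets* a slot $s$ maximizing $\theta_s(v_i-p_{i,s})$, and bids the number $b$ such that
$$\theta_{s-1}(v_i-b)=\theta_s(v_i-p_{i,s}),\qquad\text{where }\theta_0=2\theta_1.$$
If no slot has positive utility, she bids $v_i$.

All bids are $0$ in round $0$, and all agents update in every round. Ties are broken by a fixed order. In the *rounded* version, each bid is rounded (up, down or to the nearest) to a multiple of an increment $\mathit{inc}$. This version is a memoryless natural strategy, with one guarded action for each pair of a slot and a bid.

BB *converges* if the outcome is the VCG outcome from some round on. In the notation of [2], this is the formula $(\mathrm{Ag},\mathit{BB})\,\mathbf{FG}\,\mathit{vcg}$.

*Remark.* The guards written in [2] evaluate every slot at its posted price, so an agent's own bid appears as the price of the slot above hers. Our results concern the original rule, in which she faces only the bids of the others.

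### 2.2 Sweep Machines

Fix a constant $N$. A *sweep machine* has registers $x_1,\dots,x_n$, initially $0$, and tables $f_1,\dots,f_{n-1}$ mapping $\{-N,\dots,N\}$ to itself. In each *pass* it puts $y_n=0$ and computes
$$y_j=x_j+f_j(x_j-y_{j+1})\qquad\text{for }j=n-1,\dots,1.$$
If $y_{n-1}=1$, it *signals* and stops. Otherwise it sets $x_1=0$ and $x_{j+1}=y_j$, and begins another pass.

The machine is *well formed* if all $x_j,y_j$ stay in $\{0,\dots,N\}$, $y_{n-1}$ stays in $\{0,1\}$, and there is no signal in the first $2^{n/2}$ passes. In particular, $x_n$ is always $0$.

**Proposition 1.** *For some $N$, it is PSPACE-hard to decide whether a well-formed sweep machine signals. For every large $n$ there is one that does.*

*Proof.* Some fixed deterministic Turing machine accepts a PSPACE-complete language using only its input cells (see [8], with padding). Let it first count through all binary words on a second track. Let it accept only on the last cell, and idle forever if it rejects.

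Write a configuration as $z_2\cdots z_{n-2}$, with $z_1=z_{n-1}=z_n=\#$. The next symbol $z'_j$ is a function of $z_{j-1},z_j,z_{j+1}$. Code triples of symbols by numbers in $\{1,\dots,Q-1\}$, and put $N=Q^2$. Let $\omega_j=1$ if $n-j\equiv1,2\pmod 4$, and $\omega_j=Q$ otherwise. We arrange that
$$y_j=\omega_j\langle z'_{j+1},z_j,z_{j+1}\rangle\qquad(j\le n-2).$$

Since $\{\omega_{j-1},\omega_{j+1}\}=\{1,Q\}$ and $\omega_{n-1}=1$, the difference $x_j-y_{j+1}$ determines both terms. The register $x_j$ gives $z_j$: it is either $0$, in which case $z_j$ is the initial symbol, built into $f_j$, or its first component is $z_j$. The number $y_{j+1}$ gives $z_{j+1}$ and $z_{j+2}$, except for $j=n-2$, where both are $\#$. So a suitable $f_j$ exists.

Finally, let $y_{n-1}$ be $1$ if the middle component of $x_{n-1}$ is accepting, and $0$ otherwise. For the last claim, start from a machine that always accepts. ∎

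## 3 Additive Auctions

When click-through rates are close together, BB becomes additive. From now on we number slots from the worst to the best.

**Definition 2.** An *additive auction* has agents $0,\dots,J$ with values $V_i>0$, and slots $0,\dots,J$ with *gaps* $g_s>0$. The *height* of slot $s$ is $h_s=\sum_{r<s}g_r$. For agent $i$, slot $0$ has price $p_0=0$, and the price $p_s$ of slot $s\ge1$ is the $s$-th lowest bid of the other agents. The *score* of slot $s$ is $V_ih_s-p_s$.

In a *$\rho$-run*, agent $i$ bids within $\rho$ of $V_ig_0$ in round $0$. Afterwards she always targets a slot $s$ whose score is within $\rho$ of the best, and her next bid is within $\rho$ of $p_s+V_ig_s$. The run *settles* if, from some round on, the bids increase with $i$ and each agent $i$ targets slot $i$.

We write $b_i^*=\sum_{s\le i}V_sg_s$ and $b^*_{-1}=0$.

**Proposition 2.** *Consider a rational additive auction with $V_0<\dots<V_J$. Let the integer $Z\ge2$ bound $J$, $1/\rho$, and all of $V_i$, $g_s$, $V_{i+1}-V_i$ and their inverses. One can compute in polynomial time a GSP auction with $J+2$ slots and agents, and an increment, all given by ratios of integers of size $Z^{O(1)}$. For exact and for rounded BB, the following hold.*

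1. *From round $1$ on, one agent always has the highest bid, and its amount affects nothing else. From round $2$ on, the other bids form a $\rho$-run.*
2. *If this run settles, BB converges.*
3. *The click-through rates lie in $[1/2,1/2+\rho]$, and the VCG prices are within $\rho$ of $0,b_0^*,\dots,b_J^*$.*

*Proof.* Let $\epsilon=\mathit{inc}=Z^{-c}$ for a large constant $c$. Write $\tilde O(\epsilon)$ for a quantity bounded by $\epsilon Z^{O(1)}$, with exponent independent of $c$.

Round $h_0,\dots,h_{J+1}$ and the $b_i^*$ to multiples $\tilde h_s,\tilde b_i$ of $\epsilon$. Give slot $s\in\{0,\dots,J+1\}$ the rate $\vartheta_s=(1+\epsilon\tilde h_s)/2$. For $i\le J$, define $v_i$ by
$$\vartheta_{i+1}\tilde b_i=\vartheta_i\tilde b_{i-1}+(\vartheta_{i+1}-\vartheta_i)v_i. \tag{2}$$
Then $\epsilon v_i=V_i+\tilde O(\epsilon)$, so the $v_i$ increase. Add an agent of valuation $\epsilon^{-3}$. Comparing (2) with (1) gives item 3.

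No bid exceeds the bidder's valuation by more than $\epsilon$. Since $(\vartheta_{J+1}-\vartheta_J)\epsilon^{-3}>v_J+\epsilon$, the added agent always targets slot $J+1$. She bids at least $\epsilon^{-3}/2-\epsilon$, so after round $1$ no one else targets that slot.

In round $1$, everyone bids half her valuation, up to rounding. For agent $i\le J$, twice the utility of slot $s$ at price $p$ is
$$v_i+\epsilon v_i\tilde h_s-p-\epsilon p\tilde h_s. \tag{3}$$
In round $2$, every slot other than $0$ costs at least $1/(4Z\epsilon)$, whereas $\epsilon v_i\tilde h_s\le Z^{O(1)}$. So all these agents target slot $0$.

Slot $0$ always offers utility $v_i/2$. Hence, from round $2$ on, the bid of agent $i$ before rounding satisfies $\vartheta_{s+1}(v_i-b)\ge v_i/2$, which gives $b\le\epsilon v_i\tilde h_{s+1}\le Z^{O(1)}$. At such prices, (3) equals $v_i+(V_ih_s-p)+\tilde O(\epsilon)$, and the balanced bid is
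$$p+\frac{(\tilde h_{s+1}-\tilde h_s)(\epsilon v_i-\epsilon p)}{1+\epsilon\tilde h_{s+1}}=p+V_ig_s+\tilde O(\epsilon).$$
This proves item 1.

If the run settles, (2) shows by induction on $i$ that agent $i$ eventually bids exactly $\tilde b_i$. Rounding does not change this bid, and item 2 follows. ∎

## 4 Expressivity of Balanced Bidding

We now simulate a well-formed sweep machine. Throughout, $n$ is sufficiently large, and asymptotic notation refers to $n\to\infty$ with $N$ fixed.

The agents will form $n$ *herds*, each bidding almost a common price. A register is stored as a small deviation in this price. Prices rise by about $1$ per round, slightly faster in higher herds, so the boundary between two herds drifts upwards through the valuations. We place the valuations so that, at a prescribed time, the boundary reads the difference of two registers. The gap of the slot at the boundary then supplies the table entry. At the end of a pass every herd moves up, the top one disappears, and a new one appears at the bottom.

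### 4.1 The Core Auction

Put
$$\eta=n^{-2},\quad u=\frac{\eta}{8N},\quad M=n^7,\quad G=\frac M{2\eta},\quad\Lambda=4N+6,$$
$$W_j=(1+j\eta)^2,\quad r_j=1+(j+\tfrac12)\eta,\quad t_j=M-jn^3 .$$

A pass will last $M$ rounds. The *nominal price* of herd $j\ge1$ at time $t$ of a pass is $\bar P_j(t)=GW_j+r_jt$. Note that $\bar P_j(M)=\bar P_{j+1}(0)$. Let $\bar P_0=0$ and, for $0\le j<n$,
$$\Delta_j(t)=\bar P_{j+1}(t)-\bar P_j(t),\qquad D_j=\Delta_j(M-\tfrac32)/W_{j+1}.$$
For $j\ge1$ we have $\Delta_j(t)=Mr_j+\eta t$ and $D_j=(1+o(1))M$. Also $\Delta_0(t)=GW_1+r_1t$ and $D_0=G+(1+o(1))M$.

**Types.** The core has $L=\Theta(n)$ *types*, identified with $1,\dots,L$ in the order
$$\circ\,A_1\,C_{1,-N}\cdots C_{1,N}\,\circ B_1\ \ \cdots\ \ \circ A_{n-1}\,C_{n-1,-N}\cdots C_{n-1,N}\,\circ B_{n-1}\ \ \circ X\,A_n .$$
Each $\circ$ is a *spacer*, which has the same value as the type after it. We also write $B_n=A_n$.

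Type $\ell$ has a value $V(\ell)$ and a gap $g(\ell)$, and consists of the two agents $2\ell-2$ and $2\ell-1$. Let $K=2L$. The core has slots $0,\dots,K-1$, with $g_0=G$ and $g_{2\ell-1}=g_{2\ell}=g(\ell)$ for indices in this range.

Write $h(\ell)=h_{2\ell-1}$ and $h^+(\ell)=h_{2\ell}=h(\ell)+g(\ell)$. Slot $0$ is treated as a type $B_0=0$, the *floor*, with $h^+(0)=0$, gap $G$ and bid $0$.

**Values.** For $1\le j<n$, put
$$V(C_{j,d})=\frac{\Delta_j(t_j)+(d-\frac12)u}{D_j+\Lambda},$$
and define $V(B_j)$ by the same formula with $d=N+1$. Further, put
$$V(A_j)=W_j\quad(1\le j\le n),\qquad V(X)=\frac{\Delta_{n-1}(M-2)+u/2}{D_{n-1}}.$$
Since $W_{j+1}(D_j+\Lambda)-\Delta_j(t_j)=jn+O(1)$, we obtain
$$\frac n{2M}<W_{j+1}-V(i)<\frac{2n^2}M\quad(A_j<i\le B_j),\qquad W_n-V(X)=\frac{\eta-u}{2D_{n-1}}. \tag{4}$$
As $W_{j+1}-W_j\ge2\eta$, the values are nondecreasing. They are all at least $1$, and all equal to $1+o(1)$.

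**Gaps.** Put $g(A_j)=r_j/W_j$ and $g(X)=1$. For $1\le j<n$, put
$$g(B_j)=r_j/V(B_j),\qquad\beta_j=W_{j+1}\,g(B_j)-r_j,$$
and let $\beta_n=0$. By (4), $\beta_j=O(n^{-5})=o(u)$. The tables of the machine determine $g(C_{j,d})$ through
$$V(C_{j,d})\,g(A_j)+V(B_j)\,g(C_{j,d})=2r_j-uf_j(d)-\beta_j. \tag{5}$$
All these gaps are $1+o(1)$. The gaps of the spacers are chosen so that
$$h(B_{j+1})=h^+(B_j)+D_j\quad(0\le j<n),\qquad h^+(A_j)=h^+(B_j)-\Lambda\quad(1\le j<n). \tag{6}$$
This gives gap $1+o(1)$ to the spacer before each of $B_1,\dots,B_{n-1}$, and gap $(1/2+o(1))M$ to the other spacers. The total height is $h_K=(1+o(1))G$.

### 4.2 The Ideal Run

The *ideal run* is the $0$-run of the core. Suppose that both agents of each type $\ell$ bid $c(\ell)$, and that $c$ is nondecreasing. An agent of type $i$ is then offered the price $c(\ell)$ for two adjacent slots, or for one slot if $\ell=i$ or $\ell=0$. The best of these has gap $g(\ell)$, and its height is
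$$h^+(\ell)\ \text{ if }\ell<i,\qquad h(\ell)\ \text{ if }\ell\ge i. \tag{7}$$
The other one, if any, scores at least $1-o(1)$ less.

We say that she *follows* $\ell$ if she targets this best slot, and we write $U_i(\ell)$ for its score. Her next bid is then $c(\ell)+V(i)g(\ell)$.

Each pass of the machine corresponds to $M$ consecutive rounds, with times $t=0,\dots,M-1$. Let $x,y$ be the data of the pass. We define *leaders* $\ell_0<\dots<\ell_n$. The leader $\ell_0$ is the floor, and $\ell_n=A_n$ has bid $\bar P_n(t)$. For $1\le j<n$, the schedule is:

| time | leader $\ell_j$ | its bid |
|---|---|---|
| $t\le t_j$ | $A_j$ | $\bar P_j(t)-ux_j$ |
| $t=t_j+1$ | $C_{j,\,x_j-y_{j+1}}$ | $\bar P_j(t)+O(\eta)$ |
| $t\ge t_j+2$ | $B_j$ | $\bar P_j(t)-uy_j-\beta_j$ |

There is one exception. Let $T$ be the last round of the signalling pass, with $T=\infty$ if there is none. In round $T$, the leader $\ell_{n-1}$ is $X$, with bid $GW_n+O(1)$.

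*Herd $j$* consists of the types in $(\ell_{j-1},\ell_j]$.

**Proposition 3.** *Up to round $T$, the ideal run is unique, its bids are nondecreasing in the type, and the leaders bid according to the schedule. Each type bids within $1/3$ of the leader of its herd, except for the types in the intervals $(A_j,B_j]$ in round $0$. Before round $T$, each agent's target beats every other slot by at least $u/4$.*

*Proof.* In round $0$ we have $c(i)=GV(i)$. The leaders $A_j$ bid as required. By (4), $c(A_n)-c(X)\le1/4+o(1)$. Now assume that the description holds in a round before $T$, at time $t$ of its pass.

*Only leaders matter.* Suppose $\ell$ is not a leader and bids within $1/3$ of its leader $\ell_j$. By (7), every agent sees $\ell_j$ at least $g(\ell)$ higher than $\ell$. So $U_i(\ell_j)\ge U_i(\ell)+1/2$.

In round $0$, a type in $(A_j,B_j]$ bids at least $G\eta=M/2$ more than $A_j$ and is only $O(1)$ higher. It is therefore beaten by $A_j$.

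*Comparing leaders.* If $t<M-1$, let $\ell'_j$ be the leader scheduled for time $t+1$. If $t=M-1$, let $\ell'_j=A_{j+1}$ for $j<n$, and $\ell'_n=A_n$. For a type $i$ and $0\le j<n$, put $E=U_i(\ell_{j+1})-U_i(\ell_j)$. We claim that
$$E\le-u/4\ \text{ if }i\le\ell'_j,\qquad E\ge u/4\ \text{ if }i>\ell'_j. \tag{8}$$
By (6) and the schedule, we always have the rough estimate
$$E=V(i)D_j-\Delta_j(t)+O(1). \tag{9}$$

*Case 1: $i>A_{j+1}$.* By (4), $V(i)\ge W_{j+1}+\eta$. So (9) gives $E\ge\eta D_j-O(1)$, as required.

*Case 2: $j\ge1$ and $i\le A_j$.* Here $V(i)D_j\le Mr_{j+1}W_j/W_{j+1}$ and $\Delta_j(t)\ge Mr_j$. Moreover,
$$r_jW_{j+1}-r_{j+1}W_j=\eta(2r_j^2-W_j)=(1+o(1))\eta .$$
So $E\le-(1-o(1))\eta M$, as required.

*Case 3: $j\ge1$ and $A_j<i\le B_j$.* We have $V(i)(D_j+\Lambda)=\Delta_j(t_j)+(d-\frac12)u$, where $d\le N$ is the index of a table type, and $d=N+1$ for $B_j$ and its spacer.

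- If $t\le t_j-n^3/2$, then (9) gives $E\ge n/2-O(1)$.
- If $t_j-n^3/2<t\le t_j$, the two leaders are $A_j$ and $B_{j+1}$. By (6) and (7), their heights differ by exactly $D_j+\Lambda$. Hence
$$E=\eta(t_j-t)+u\big(d-\tfrac12-(x_j-y_{j+1})\big)+o(u).$$
For $t<t_j$, this is at least $u/4$ because $\eta=8Nu$. For $t=t_j$, it is at most $-u/4$ if $d\le x_j-y_{j+1}$, and at least $u/4$ otherwise.
- If $t>t_j$, then $\ell_j>A_j$ and $\ell_{j+1}=B_{j+1}$. The heights differ by at most $D_j+\Lambda-g(A_j)$, and the bids differ by at least $\Delta_j(t_j)-O(\eta)$. So $E\le-1+o(1)$.

Each of these agrees with (8).

*Case 4: $B_j<i\le A_{j+1}$.* If $t\le M-n^3/2$, then (9) gives $E\ge n/2-O(1)$. Otherwise the leaders are $B_j$ and $B_{j+1}$, and their heights differ by exactly $D_j$. With $y_0=0$,
$$E=V(i)D_j-\Delta_j(t)+u(y_{j+1}-y_j)+o(u).$$
If $V(i)=W_{j+1}$, the first two terms give $\Delta_j(M-\frac32)-\Delta_j(t)$. This has absolute value at least $\eta/2=4Nu$, and is negative only for $t=M-1$.

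The remaining types are $X$ and its spacer, for which
$$E=\eta(M-2-t)+u(\tfrac12-y_{n-1})+o(u).$$
This is negative exactly when $t=M-1$, or when $t=M-2$ and the pass signals. Thus (8) is proved.

*The next bids.* By (8), the types in $(\ell'_{j-1},\ell'_j]$ follow $\ell_j$, with margin $u/4$; here $\ell'_{-1}=0$. The followers of a leader other than the floor bid within $o(1)$ of one another, in order of value. The floor is followed only at time $M-1$, by $A_1$ and its spacer, which both bid $GW_1$. Different herds are $\Omega(M)$ apart, so the bids remain nondecreasing.

It remains to check the leaders.

- While $\ell_j$ stays at $A_j$ or at $B_j$, its bid grows by $r_j$ per round.
- The move from $A_j$ to a table type adds $r_j+O(\eta)$.
- By (5), the two moves from $A_j$ to $B_j$ together add $2r_j-u(y_j-x_j)-\beta_j$.
- The move from $B_j$ to $A_{j+1}$ adds $r_j+\beta_j$. It produces the bid $\bar P_{j+1}(0)-uy_j$, as scheduled for the next pass.
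- The move from $B_{n-1}$ to $X$ produces $\bar P_{n-1}(M-2)+O(1)=GW_n+O(1)$. ∎

## 5 Convergence

We extend the core so that a signal sends the whole auction to equilibrium. Put
$$S=n^6,\qquad H=n^5G,\qquad\delta=\frac1{n^4G},\qquad\rho=\frac\delta{n^2}.$$
Add two agents $K,K+1$, called *sentinels*, of value $S$. Add two slots, with $g_K=H$ and $g_{K+1}=2/S$. Then increase the value of each agent $i$ by $i\delta$. Call the resulting additive auction $\mathcal A$. Its values are strictly increasing, and $\delta H=n$.

### 5.1 Detecting the Signal

Let $P(t)$ be the ideal bid of $A_n$ in round $t$. Up to round $T$, all ideal bids are $(1+o(1))G$, and $P$ rises by at most $3/2$ per round.

**Proposition 4.** *In every $\rho$-run of $\mathcal A$ and every round $t\le T$, the core bids are within $o(1)$ of the ideal bids, and both sentinels bid at least*
$$\min\{SG/2+t,\ P(t)+SH-3\}. \tag{10}$$
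*In rounds $t<T$, the sentinels target slot $K$ or $K+1$.*

*Proof.* Put $\kappa=2K\delta$, so that $\kappa G=O(n^{-3})=o(u)$. We prove by induction that (10) holds and that each core bid is within a factor $1\pm\kappa$ of its ideal value. Both hold in round $0$. Let $t<T$.

For a core agent, slots $K$ and $K+1$ cost at least $SG/2$, so they score less than $-1$. Her other prices are order statistics of core bids, and are thus within a factor $1\pm\kappa$ of their ideal values. Her scores therefore differ from the ideal ones by $o(u)$. By Proposition 3, she chooses the ideal target. The amount she adds to its price is also within a factor $1\pm\kappa$ of the ideal amount. Hence the relative error does not grow.

For a sentinel, slot $K$ costs $P(t)+o(1)$. The four highest core bids are within $1/2$ of each other, so slots $K-3,K-2,K-1$ score at least $S/2$ less than slot $K$. All other core slots are at least $g_{K-4}\ge M/3$ below slot $K$, and $SM/3>3G$, so they lose as well.

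If she targets slot $K$, she bids at least $P(t)-1+SH\ge P(t+1)+SH-3$. If she targets slot $K+1$, she bids at least $3/2$ more than the other sentinel did. Both alternatives preserve (10). ∎

**Proposition 5.** *If $T<\infty$, all bids in round $T+1$ of a $\rho$-run of $\mathcal A$ are at most $H/4$.*

*Proof.* Since $T$ is exponential in $n$, both sentinels bid at least $P(T)+SH-3$ in round $T$. Also $P(T)=GW_n+(1+o(1))M$.

For a sentinel, slot $K-2$ costs $GW_n+O(1)$, the bid of $X$. Compare the higher slots with it.

- Slots $K-1$ and $K$ are worth $O(S)$ more and cost $(1+o(1))M$ more.
- Slot $K+1$ is worth $SH+O(S)$ more and costs at least $SH+(1+o(1))M$ more.

As $S=o(M)$, all three lose. Slot $0$ loses too. So she targets a slot with gap at most $M$, and bids at most $2G+2SM=o(H)$.

The core agents still avoid slots $K$ and $K+1$, so they bid $O(G)$. ∎

### 5.2 The Ascending Phase

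**Proposition 6.** *A $\rho$-run of $\mathcal A$ settles if, in some round, all bids are at most $H/4$.*

*Proof.* Call slot $K+1$ the *top slot*, and write $z$ for the highest bid. An agent who targets the top slot exceeds its price by an amount in $[0,3]$. For a sentinel this amount is at least $3/2$. Define
$$\pi_q=b^*_{q-1}+V_q(h_{K+1}-h_q)\quad(0\le q\le K),\qquad\pi_{-1}=-\infty.$$
Then $\pi_0\ge H$ and $\pi_K=b_K^*$. For $0\le q<K$,
$$\pi_{q+1}-\pi_q=(V_{q+1}-V_q)(h_{K+1}-h_{q+1})\ge n .$$

We say that the run is in *stage $q$* if the following hold, where agents $i<q$ are *placed* and the others are *active*.

- (a) Each placed agent $i$ bids within $(i+1)\rho$ of $b_i^*$.
- (b) $z\ge\pi_{q-1}+1$, and if $q\ge1$, all active bids are at least $H/2$.
- (c) If $q<K$, then $z\le\pi_q+7$, at least two active bids are at least $z-3$, and all active bids are at least $z-6$. If $q=K$, agent $K$ bids at most $\pi_K+4$.

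Starting from bids of at most $H/4$, everyone targets the top slot for two rounds. The run is then in stage $0$.

The errors in (a) are $o(\delta)$, and the placed bids are $O(G)=o(H)$. Put $\phi_i(s)=V_ih_s-b^*_{s-1}$, so that
$$\phi_i(s+1)-\phi_i(s)=(V_i-V_s)g_s. \tag{11}$$

*Placed agents stay.* Consider a placed agent $i$. Up to $o(\delta)$, she scores $\phi_i(s)$ for $s\le i$, and $\phi_i(s)-V_sg_s$ for $i<s<q$. By (11), slot $i$ is the best of these, with margin $\Omega(\delta)$. Slots $q,\dots,K$ cost at least $H/2$ and lose to slot $0$. The top slot scores $\phi_i(i)+\pi_i-z\le\phi_i(i)-1$. So she targets slot $i$, and (a) persists.

*Active agents.* By (11), slot $q$ is the best of $0,\dots,q$ for an active agent $i$, with margin $\Omega(\delta)$. If $q<K$, then (c) shows that slots $q+1,\dots,K$ lose to the top slot. If the top slot costs her $p$, its advantage over slot $q$ is
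$$\pi_q-p+(V_i-V_q)(h_{K+1}-h_q)+o(1).$$
For $i>q$, this is at least $n-8$ by (c), so she targets the top slot.

*Stages $q<K$.* Both sentinels target the top slot, and at least one of them faces the price $z$. So the next highest bid $z'$ lies in $[z+3/2,z+3]$. Among the agents who target the top slot, all but at most one bid at least $z$, and all bid at least $z-3$.

Agent $q$ faces a top price in $[z-3,z]$. If she targets the top slot, then $z<\pi_q+4$, and the run stays in stage $q$. If she targets slot $q$, then $z\ge\pi_q-1/2$. In that case $\pi_q+1\le z'\le\pi_q+10\le\pi_{q+1}$, and the run enters stage $q+1$. Since $z$ keeps rising, stage $K$ is reached.

*Stage $K$.* Agent $K+1$ always targets the top slot. Agent $K$ does so only when its price is at most $\pi_K+1/2$. Otherwise she targets slot $K$ and bids $\pi_K+o(1)$. So (c) persists.

If $w$ denotes either the lower or the higher of their two bids, its next value is at least $\min\{w+3/2,\ \pi_K-1/4\}$. Thus (b) persists, and eventually both bids stay at least $\pi_K-1/4$. From the next round on, agent $K+1$ bids at least $\pi_K+1$. Agent $K$ then targets slot $K$ forever, and the run has settled. ∎

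## 6 Model Checking

We first show that exact bids need only polynomial space.

**Proposition 7.** *For exact and for rounded BB, the sequence of bid profiles is eventually periodic. For unary input, every profile has polynomial bit length.*

*Proof.* The rounded case is immediate. For exact bids, let $\gamma=\max_s\theta_s/\theta_{s-1}<1$, with slots numbered as in Section 2. Let $\alpha$ be the least difference between two valuations.

Each bid is $0$, a valuation, or a number
$$v_i-\frac{\theta_s}{\theta_{s-1}}(v_i-p),$$
where $p<v_i$ is $0$ or an earlier bid of another agent. Tracing a bid back therefore gives a chain $p_0<p_1<\dots<p_r$, where $p_0$ is $0$ or a valuation.

For $1\le e<r$, the bids $p_e$ and $p_{e+1}$ come from different agents, whose valuations both exceed $p_e$. One of the two valuations is thus at least $p_e+\alpha$. It follows that $p_{e+1}-p_{e-1}\ge(1-\gamma)\alpha$, and so
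$$r\le\frac{2\max_iv_i}{(1-\gamma)\alpha}+2 .$$
Hence only finitely many bids can occur. For unary input $r$ is polynomial, and so is the bit length of $p_r$. ∎

**Theorem 1.** *Given a GSP auction in unary, deciding whether simultaneous BB from zero bids converges to the VCG outcome is PSPACE-complete. This holds for exact bids, and for rounded bids with the increment as part of the input.*

*Proof.* By Proposition 7, we can find the eventual cycle and inspect its outcomes in polynomial space.

For hardness, take a well-formed sweep machine, build $\mathcal A$, and apply Proposition 2 with $Z=n^{O(1)}$. If the machine signals, the resulting $\rho$-run settles by Propositions 5 and 6, so BB converges.

If it never signals, Proposition 4 applies in every round. The price of slot $K$ is then the highest core bid, $P(t)+o(1)$. It oscillates forever with amplitude $(1+o(1))M$, so BB does not converge. The claim follows from Proposition 1. ∎

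Thus, when the model is given by the parameters of the auction, model checking the single formula $(\mathrm{Ag},\mathit{BB})\,\mathbf{FG}\,\mathit{vcg}$ is already PSPACE-complete. The formula has no strategy quantifiers, and the strategy has no memory.

Belardinelli et al. [2] propose to repair BB by using recall: follow BB until an outcome repeats, and use a restricted rule at repeated outcomes. No repair of this kind is fast in the worst case.

**Corollary 1.** *For infinitely many $m$, there is an auction with $m$ slots and unary size $m^{O(1)}$ in which simultaneous BB from zero bids converges, but only after $2^{\Omega(m)}$ rounds. In this auction, any strategy profile that follows BB until an outcome repeats also needs $2^{\Omega(m)}$ rounds to converge.*

*Proof.* Use a signalling machine. Then $m=K+3=\Theta(n)$ and $2^{n/2}\le T<\infty$. Up to round $T$ of the $\rho$-run, the price of slot $K$ changes in every round.

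After the initial round, whose zero prices never recur, each outcome determines the next one by Proposition 2. A repetition up to round $T$ would make the outcomes periodic from its first occurrence. Since they are eventually constant, they would be constant from that point, a contradiction. ∎

## 7 Revenue

By Proposition 7, the long-run average revenue exists. We now attach to $\mathcal A$ a device that turns a signal into a large permanent oscillation.

Put $k=n^2$, $\Gamma=n^{15}$ and $Y=n^{29}$. Above the *old* agents and slots of $\mathcal A$, add *latch* agents and slots, both numbered $0,\dots,k$. The latch values are
$$Y_0=0.9\,Y,\qquad Y_i=Y+i\Gamma\quad(1\le i\le k).$$
With $Y_{-1}=0$, the latch gaps are
$$e_s=G\,(Y_s-Y_{s-1})/Y_s\quad(0\le s<k),\qquad e_k=n^3G .$$
Call this auction $\mathcal A^+$. We have $e_0=G$ and $e_1=(0.1+o(1))G$. For $2\le s<k$ and $i\ge1$,
$$Y_ie_s=(1+o(1))\Gamma G,\qquad\Gamma e_s=(1+o(1))nG .$$
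Note also that $SH=n^{11}G=o(\Gamma G)$.

**Proposition 8.** *Consider a $\rho$-run of $\mathcal A^+$. If the machine never signals, the sum of all bids is $(1+o(1))Ye_k$ in every round after the first. If it signals, this sum eventually alternates between $o(Ye_k)$ and $(1+o(1))kYe_k$.*

*Proof. Separation.* Let $z(t)$ be the highest old bid, with $z(t)=0$ for $t<0$. We claim that $z(t)\le2SH$ and that all latch bids are at least $YG/2$. This holds in round $0$. Suppose it holds in round $t$.

For old agents, latch slots lose to slot $0$, so these agents behave as in $\mathcal A$. A target scores at least $-\rho$, so their next bids are at most $V_{K+1}h_{K+2}+2\rho\le2SH$. For latch agents, latch slot $0$ costs $z(t)$. It beats every old slot, because $Y_0g_{K+1}>2SH+1$. So they target latch slots and again bid at least $YG/2$.

For $t<T$, a sentinel targets slot $K$ or $K+1$, and her target scores at least as much as slot $K$, up to $\rho$. She therefore bids at most $SH+3G$. If both sentinels target slot $K+1$, then $z$ rises. Otherwise $z(t+1)\ge SH$. Hence
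$$z(t+1)\ge z(t)-3G\qquad(t<T). \tag{12}$$
In the rest of the proof, agents and slots are those of the latch.

*Quiet phase.* We show that each agent $i$ targets slot $i$ in all rounds $t\le T+2$. As long as this has been so, $b_k(t)\ge Y_kG-1$ and
$$b_i(t)=Y_iG+z(t-i-1)+o(1)\qquad(i<k).$$

For agent $i$, a slot $s>i$ is worth at most $G(Y_{s-1}-Y_{i-1})$ more than slot $i$. It costs at least $G(Y_s-Y_{i-1})-O(SH)$ more, so it loses by $\Omega(\Gamma G)$.

For $s<i$, slot $s+1$ beats slot $s$ by
$$(Y_i-Y_s)e_s-\big(z(t-s-1)-z(t-s)\big)+o(1). \tag{13}$$
For $s\le1$, this is $\Omega(\Gamma G)$ in any round. For $s\ge2$ and $t\le T+2$, it is $\Omega(nG)$ by (12).

This proves the first claim: if $T=\infty$, agent $k$ bids $(1+o(1))Ye_k$, and all other bids sum to $O(kYG)=o(Ye_k)$.

*Collapse.* Let $T<\infty$. By Propositions 4 and 5, $z(t)\ge SH$ for $T-k\le t\le T$, whereas $z(T+1)\le H/4$.

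In round $T+3$, agents $0$ and $1$ keep their targets. For an agent $i\ge2$, sum (13) from slot $2$ up to any slot in $\{3,\dots,i\}$. The total is at most $2k^2nG-SH+H/4+1<-1$. So she targets slot $2$.

Call a profile *flat* if $b_0=Y_0G+O(SH)$ and the other bids, sorted as $c_1\le\dots\le c_k$, satisfy
$$c_1=Y_1G+O(SH),\qquad c_k-c_{s-1}\le(k-s)\Gamma G/2\quad(2\le s<k).$$
Round $T+4$ is flat, since there $c_s=c_1+(1+o(1))\Gamma G$ for all $s\ge2$.

*Oscillation.* Consider a flat profile. For agent $0$, each higher slot costs $(1+o(1))YG$ and is worth at most $(0.99+o(1))YG$ more than slot $0$. So she targets slot $0$.

For an agent $i\ge1$, a slot $2\le s<k$ costs at least $c_{s-1}$, and slot $k$ costs at most $c_k$. So slot $k$ beats slot $s$ by at least $(k-s)(1/2-o(1))\Gamma G$. It also beats slot $1$, because $Y_ie_1\ge c_1-b_0-O(SH)$. Finally, slot $1$ beats slot $0$. Hence agents $1,\dots,k$ all target slot $k$ and bid $(1+o(1))Ye_k$.

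In the next round, every slot priced by one of these bids loses to slot $0$. So agent $0$ targets slot $0$, and all others target slot $1$. The resulting bids satisfy $c_1=Y_1G+O(SH)$, with consecutive differences $(0.1+o(1))\Gamma G$. The profile is flat again, and the cycle repeats forever. ∎

**Theorem 2.** *Fix $\xi>0$. For GSP auctions with $m$ slots given in unary, let $R$ be the long-run average revenue of simultaneous BB from zero bids, exact or rounded. Let $R^*$ be the VCG revenue. It is PSPACE-hard to distinguish*
$$(1-\xi)R^*\le R\le(1+\xi)R^*\qquad\text{from}\qquad R\ge(\tfrac12-\xi)\,m\,R^* .$$

*Proof.* Apply Proposition 2 to $\mathcal A^+$. The resulting auction has $m=(1+o(1))k$ slots. Its revenue in each round is $1/2+o(1)$ times the sum of the bids in the $\rho$-run. Summing the numbers $b_i^*$ gives $R^*=(1/2+o(1))Ye_k$.

By Proposition 8, $R/R^*$ is $1+o(1)$ if the machine never signals, and $(1/2+o(1))m$ if it signals. The claim follows from Proposition 1. ∎

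## 8 Conclusion

We have shown that simultaneous balanced bidding in one keyword auction can carry out any polynomial-space computation. As a result, verifying its convergence is PSPACE-complete, and its revenue is hard to estimate even within a factor linear in the number of slots. Restricting agents to a short memoryless strategy does not by itself make verification tractable.

These are worst-case results. The instances have many slots, nearly equal click-through rates and some very close valuations, and the polynomial bounds on their numbers have high degree. We leave open the complexity for a fixed number of slots with binary input, for geometric click-through rates, and for the posted-price variant mentioned in Section 2. Another direction is to ask for convergence from every initial bid profile.
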